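\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Embedding of Sparse Data via Downsampling or Gaussian Projection -- A Tight Bound for Arbitrary Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An embedding of sparse data should preserve the squared distance between any two $K$-sparse unit vectors of $\R^N$ up to error $\eps$, except with probability $\delta$.
Random downsampling does this in $O(K^2/\delta)$ dimensions and Gaussian projection in $O(\eps^{-2}\log(1/\delta))$ dimensions.
Known lower bounds leave room for a nonlinear map to beat both by a polynomial factor.
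We prove that no map does: for small $\eps,\delta$ and $K\ge\log^2(1/\delta)$, the optimal dimension over all maps is
$\Theta(\min\{N,K^2/\delta,\eps^{-2}\log(1/\delta)\})$.
The lower bound already holds for binary data.
We also show that, for $\delta\le\eps^3$, data of polylogarithmic sparsity require angle-preserving binary codes as long as those for dense data, up to a constant factor.
\end{abstract}

\section{Introduction}
\subsection{Background and Related Work}
High-dimensional data are often sparse, and it is natural to ask how much this helps when they are embedded into $M$ dimensions.
Two data-independent methods are standard.
Gaussian projection ignores sparsity and needs $M=O(\eps^{-2}\log(1/\delta))$ \cite{JL}.
Its signs give a binary code of the same length that preserves angles \cite{Charikar}.
Random downsampling, a form of feature hashing \cite{Weinberger,FKL}, adds randomly signed coordinates into $M$ bins.
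Hsieh, Lu and Pei \cite{HLP} use it as the first stage of a fast binary embedding.
By a birthday argument, they show that it is likely to have no distortion at all on a $K$-sparse vector once $M$ is of order $K^2$.
They also observe that it outperforms Gaussian projection on sparse signals, and they argue heuristically that binary signals are its worst case.
This raises the question of whether some third method, perhaps nonlinear or learned, is better than both.

The known lower bounds fall into two groups: those for restricted maps and those for arbitrary maps.

For linear maps, Jayram and Woodruff \cite{JW} and Kane, Meka and Nelson \cite{KMN} show that the Gaussian dimension is optimal on dense data.
The work closest to ours is by Silwal, Woodruff and Zhang \cite{SWZ}.
They prove that $\Omega(K^2)$ dimensions are needed to preserve the norms of most $K$-sparse vectors with zero or very small distortion, for linear maps and for certain classes of smooth maps.
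An arbitrary map can preserve norms in one dimension, so without such restrictions one must consider pairs.

For arbitrary maps, Alon's rank bound \cite{Alon} applies to $1$-sparse data but loses a factor $\log(1/\eps)$.
Larsen and Nelson \cite{LN} and Alon and Klartag \cite{AK} remove this factor by counting arguments; see \cite{Jain} for the sharp bound on general finite sets.
Yi, Caramanis and Price \cite{YCP} give the corresponding bound for binary codes of dense data.
Counting cannot reach $K^2$ on binary $K$-sparse data, because fingerprints of $O(K\log(K/\delta))$ bits determine their distances exactly with probability $1-\delta$.
A direct rank argument also fails, because the error on a $\delta$ fraction of the pairs is unrestricted.

\subsection{Contributions of This Paper}
We show that, for $K\ge\log^2(1/\delta)$, the best of the identity, downsampling and Gaussian projection is optimal up to a constant factor (Theorem \ref{thm:main}).
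Table \ref{tab} compares this with earlier bounds. The main differences are as follows.
(i) The map is arbitrary and need not be continuous.
(ii) The bound is tight in $N$, $K$, $\eps$ and $\delta$ together. To our knowledge, it is new even for $\eps=0$ and constant $\delta$.
(iii) The hard inputs are binary vectors drawn from an explicit distribution, so the bound also covers maps learned from that distribution.

In addition, downsampling has exactly the largest probability of zero distortion among linear maps (Theorem \ref{thm:exact}).
For $\delta\le\eps^3$ and large $N$, the code length of \cite{Charikar} is optimal as soon as $K\ge\log^6(1/\delta)$ (Theorem \ref{thm:binary}).

\begin{table}[ht]
\centering\small
\caption{Lower bounds on $M$ for $K$-sparse data and large $N$, up to constants.}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Source & Maps & Bound & Range\\
\hline\hline
\cite{JW,KMN} & linear & $\eps^{-2}\log\frac1\delta$ & dense data\\
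\cite{SWZ} & linear, smooth & $K^2$ & constant $\delta$, tiny $\eps$\\
\cite{Alon} & all & $\eps^{-2}\log\frac1\delta/\log\frac1\eps$ & $\delta\le\mathrm{poly}(\eps)$\\
\cite{LN} & all & $\eps^{-2}\log\frac1\delta$ & $K\gtrsim\eps^{-2}$, $\delta\le\mathrm{poly}(\eps)$\\
Theorem \ref{thm:main} & all & $\min\{K^2/\delta,\ \eps^{-2}\log\frac1\delta\}$ & $K\ge\log^2\frac1\delta$\\
\hline
\end{tabular}
\end{table}

\section{Notations}
Let $U_K$ be the set of unit vectors in $\R^N$ with at most $K$ non-zero entries.
A random map $f:U_K\to\R^M$, with $M\ge1$, is an \emph{$(\eps,\delta)$-embedding} if for all $x,y\in U_K$
\[
P\big\{\big|\|f(x)-f(y)\|^2-\|x-y\|^2\big|>\eps\big\}\le\delta .
\]
Here $\|\cdot\|$ is the Euclidean norm, or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.
For a random scalar or vector $Z$, we put $\|Z\|_m=(\E\|Z\|^m)^{1/m}$.
The standard basis vectors are $\mathbf e_i$.
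We write $v_S$ for the restriction of a vector to $S$, $L_S$ for the columns of a matrix in $S$, and $|v|$ for the entrywise modulus.
The map $\clip_t(v)=v\min\{1,t/\|v\|\}$ is the nearest-point projection onto the ball of radius $t$, so it is $1$-Lipschitz.
Logarithms are natural. The letters $c,C,C_1,\dots$ and the symbols $\lesssim$ and $O(\cdot)$ refer to absolute constants.

\section{Proposed Method}
We first discuss downsampling, then construct the hard data, and finally prove the lower bound.

\subsection{Downsampling Matrix}
The matrix $\Phi R$ of \cite{HLP} flips the signs of the coordinates at random, permutes them at random, and adds up those that are congruent modulo $M$.
Two given coordinates share a bin with probability at most $1/M$.
Since $x-y$ is $2K$-sparse, $\Phi R$ is a $(0,\delta)$-embedding whenever $M\ge2K^2/\delta$.
Among linear maps with zero distortion, its optimality has a short proof.

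\begin{theorem}\label{thm:exact}
Let $M$ divide $N$, let $K\le M$, and put $p_*=\binom MK(N/M)^K/\binom NK$.
Then $P\{\|\Phi Rx\|=1\}\ge p_*$ for all $x\in U_K$.
For every random $M\times N$ matrix $A$, some $x\in U_K$ has $P\{\|Ax\|=1\}\le p_*$.
\end{theorem}
\begin{proof}
Any $K$ coordinates fall into distinct bins with probability $p_*$, which gives the first claim.
For the second, fix $A$, choose a uniform $K$-set $S$, and choose $x$ uniformly on the unit sphere of $\R^S$.
Up to a null set, $\|Ax\|=1$ if and only if $A_S^TA_S=I$.
Replacing every non-unit column of $A$ by zero does not change which sets have this property.
Their number is then at most $\sum_S\det(A_S^TA_S)$, the $K$-th elementary symmetric function of the $M$ eigenvalues of $AA^T$.
These eigenvalues sum to at most $N$, so Maclaurin's inequality gives the bound $\binom MK(N/M)^K$.
Now average over $A$.
\end{proof}

\subsection{Construction of Hard Data}
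Let $n=kq$ and split $\{1,\dots,n\}$ into blocks $I_1,\dots,I_k$ of size $q$.
Let $\X\subset\R^n$ consist of the vectors with exactly one non-zero entry in each block, equal to $\pm1/\sqrt k$.
Write $x=\sum_jx^j$ with $x^j$ supported in $I_j$.
Unless stated otherwise, $x,x',y$ are independent and uniform on $\X$. Note that $\E xx^T=I/n$.

Let $\hat x$ have the support of $x$ and fresh random signs.
Obtain $(z,z')$ from $(x,y)$ by swapping $x^j$ and $y^j$ with probability $1/2$, independently for each $j$.
Then $z,z'$ are independent and uniform, and $x+y=z+z'$.
For $g:\X\to\R^M$, put
\[
\Delta(x,y)=\ip{g(x)}{g(y)}-\ip xy,\qquad Dg=g(x)+g(y)-g(z)-g(z').
\]
We call $g$ \emph{$(\eps,\delta)$-accurate} if it is odd and, with probability at least $1-44\delta$, we have $|\Delta|\le\eps$ on $(x,\hat x)$ and on all ten pairs from $x,y,z,z'$, repetition allowed.

\begin{lemma}\label{lem:reduce}
If $2n\le N$, $k\le K$ and an $(\eps,\delta)$-embedding into $\R^M$ exists, then an $(\eps,\delta)$-accurate $g:\X\to\R^M$ exists.
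\end{lemma}
\begin{proof}
Let $x^\sharp=(x_+,x_-)\in\R^{2n}$ list the positive and negative parts of $x$.
This is a normalized binary vector with $k$ ones, and $x^\sharp-(-x)^\sharp=(x,-x)$.
Put $g(x)=(f(x^\sharp)-f((-x)^\sharp))/\sqrt2$.
By the identity
\[
2\ip{u-u'}{v-v'}=\|u-v'\|^2+\|u'-v\|^2-\|u-v\|^2-\|u'-v'\|^2,
\]
each value of $\Delta$ is a quarter of a signed sum of four errors of $f$.
The eleven pairs thus involve $44$ errors of $f$, and by averaging some outcome of $f$ works.
\end{proof}

A function $F$ on the product space $\X$ has an orthogonal (Efron--Stein) decomposition $F=\sum_dF_d$.
The part $F_d$ of \emph{degree} $d$ is a sum of terms that depend on $d$ blocks and have mean zero in each of them.
Functions of degree at most $1$ are called \emph{additive}.
An odd additive function has the form $x\mapsto Lx$ for a matrix $L$.
We use three known facts.

\begin{itemize}
\item[(F1)] $\|F_d\|_{100}\le C^d\|F\|_{100}$ (Bourgain; see \cite[Chapter 10]{OD}).
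The vector-valued case follows by applying the scalar case to $\ip F\xi$ and averaging over a standard Gaussian $\xi$.
\item[(F2)] If $F:\R^n\to\R$ is convex and $1$-Lipschitz, then $\E e^{\beta(F(x)-\E F(x))}\le e^{C\beta^2/k}$ for all real $\beta$.
This is Talagrand's inequality \cite{Talagrand,Meckes} for independent blocks of diameter $2/\sqrt k$.
\item[(F3)] For independent uniform sign vectors $\sigma,\sigma'$, Khintchine's inequality gives $\|\ip\sigma v\|_{100}\lesssim\|v\|$ and $\|\sigma^TB\sigma'\|_{100}\lesssim\|B\|_F$.
Also $\E(\sigma^TB\sigma')^4\le9\|B\|_F^4$, so the Paley--Zygmund inequality gives $P\{|\sigma^TB\sigma'|\ge\|B\|_F/2\}\ge1/16$.
\end{itemize}

\subsection{Linearization Based on Similarity Preservation}
The lower bound is proved in three steps.
1) An accurate map is close to a linear map $L$.
2) Its large errors come from a few coordinates, which play the role of collisions.
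3) If $M\le n/2$, we can correlate $x$ and $y$ along the kernel of $L$, and the map does not notice.

The test $Dg=0$ is the diamond test of Dinur and Golubev \cite{DG}.
Westover, Yu and Zheng \cite{WYZ} analyzed it over $\mathbb F_2$, with a constant that depends on the alphabet size.
Related tests appear in \cite{HM,ABFKY}.
We need a version that tolerates both small errors and outliers, with no dependence on $k$, $q$ or $M$.
Like \cite{WYZ}, we use a dichotomy between small and large distance.
We exclude the second case by continuously lowering the threshold in Huber's loss \cite{Huber}.

\begin{lemma}\label{lem:linear}
There is an absolute constant $\eta_0>0$ with the following property.
If $g:\X\to\R^M$ is odd, $\lambda>0$ and $\|\clip_\lambda(Dg)\|_{100}\le\eta_0\lambda$, then some matrix $L$ satisfies
\[
\|\clip_\lambda(g(x)-Lx)\|_{100}\lesssim\|\clip_\lambda(Dg)\|_{100}.
\]
\end{lemma}
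\begin{proof}
For $t\ge\lambda$, let $\ell_t(v)=\|v\|^2/2$ if $\|v\|\le t$, and $\ell_t(v)=t\|v\|-t^2/2$ otherwise.
This function is convex and coercive, with gradient $\clip_t$.
Let $A_t$ minimize $\E\ell_t(g-A)$ over additive $A$.
Since $-A_t(-x)$ is also a minimizer, we may average the two and take $A_t$ odd, hence linear.
By stationarity, $\rho_t=\clip_t(g-A_t)$ is orthogonal to all additive functions.

Let $\mathcal K$ be the convex set of functions that are orthogonal to the additive ones and have pointwise norm at most $1$.
For $\rho'\in t\mathcal K$,
\[
\E\ip{g-\rho_t}{\rho'-\rho_t}=\E\ip{g-A_t-\rho_t}{\rho'-\rho_t}\le0 .
\]
So $\rho_t/t$ is the nearest point of $\mathcal K$ to $g/t$ in $L^2$.
As $\X$ is finite, $\gamma(t)=\|\rho_t\|_{100}/t$ is therefore continuous and tends to $0$ as $t\to\infty$.
With $\eta=\|\clip_\lambda(Dg)\|_{100}/\lambda$, we claim that
\begin{equation}\label{eq:dich}
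\gamma(t)\le C_1(\eta+\gamma(t)^2)\qquad(t\ge\lambda).
\end{equation}
If $\eta_0<1/(4C_1^2)$, this excludes $\gamma(t)=1/(2C_1)$.
By continuity $\gamma(\lambda)<1/(2C_1)$, and then \eqref{eq:dich} gives $\gamma(\lambda)\le2C_1\eta$, as required.

To prove \eqref{eq:dich}, rescale so that $t=1$ and write $\rho=\rho_1$. Then $\|\clip_1(Dg)\|_{100}\le\eta$.
Let $r_1,\dots,r_4$ be the values of $g-A_1$ at $x,y,z,z'$, and let $\bar r_l=\clip_1r_l$.
We have $Dg=r_1+r_2-r_3-r_4$, and we first show that
\begin{equation}\label{eq:point}
\|D\rho\|\le16V,\qquad V=\|\clip_1(Dg)\|+\|\bar r_1\|\|\bar r_2\|+\|\bar r_3\|\|\bar r_4\|.
\end{equation}
Since $\|D\rho\|\le4$, we may assume $V<1/4$.
By symmetry, let $r_1$ be the longest of the four vectors and let $\|r_3\|\ge\|r_4\|$.
If $\|r_1\|\le1$, then $D\rho=Dg$ and we are done.
Otherwise $\|Dg\|+\|r_2\|\le V$.
Hence $\|r_3+r_4\|>3/4$, $\|\bar r_3\|>3/8$ and $\|r_4\|\le8V/3$.
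Since $\clip_1$ is $1$-Lipschitz,
\[
\|D\rho\|\le\|r_1-r_3\|+\|r_2\|+\|r_4\|\le\|Dg\|+2\|r_2\|+2\|r_4\|\le8V .
\]
This proves \eqref{eq:point}.
Both $(x,y)$ and $(z,z')$ are independent pairs, so $\|D\rho\|_{100}\le16(\eta+2\gamma^2)$.

It remains to show $\|\rho\|_{100}\lesssim\|D\rho\|_{100}$.
Let $T$ be the averaging operator that resamples each block with probability $1/2$.
It multiplies the part of degree $d$ by $2^{-d}$.
Put $F=\E[D\rho\mid x]=(I-2T)\rho$.
As $\rho$ has only degrees $d\ge2$, we have $\rho=\sum_{i\ge0}(2T)^iF$.
By contractivity of $T$ and (F1),
\[
\|(2T)^iF\|_{100}\le2^i\min\Big\{1,\sum_{d\ge2}(C2^{-i})^d\Big\}\|F\|_{100}.
\]
These factors have a finite sum, and $\|F\|_{100}\le\|D\rho\|_{100}$.
\end{proof}

For the second step we need an elementary fact about independent sums.

\begin{lemma}\label{lem:sums}
Let $\zeta_j\ge0$ be independent, let $t>0$, and suppose $\eta=P\{\sum_j\zeta_j>t\}\le1/10$.
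Then $\sum_jP\{\zeta_j>t\}\le2\eta$, and $Z=\sum_j\zeta_j1_{\{\zeta_j\le t\}}$ satisfies $\|Z\|_{50}\lesssim t$.
\end{lemma}
\begin{proof}
The first claim follows from $1-\eta\le\exp(-\sum_jP\{\zeta_j>t\})$.
On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$.
The former gives $0.9/e\le\E e^{-Z/t}\le e^{-\E Z/(2t)}$, so $\E Z\le3t$.
The latter then gives $\E e^{Z/t}\le e^6$.
\end{proof}

Let $a,b\in(0,0.01]$ be constants to be chosen later. Implied constants do not depend on them.
We work with parameters $\alpha$ and $p$ such that
\begin{equation}\label{eq:param}
\eps=b\alpha,\qquad p=\alpha^2n,\qquad a\le p\le a\log(1/\delta),\qquad\delta n\le ak^2 .
\end{equation}
The last condition says that $n$ is below the birthday bound.
In the next lemma, it makes the vector $w$ of collisions small.

\begin{lemma}\label{lem:structure}
Assume \eqref{eq:param}, let $\delta$ be below a small absolute constant, and let $g$ be $(\eps,\delta)$-accurate.
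Then there are an $M\times n$ matrix $L$, functions $\rho:\X\to\R^M$ and $w:\X\to\R^n$, and a set $\A\subset\X$ of probability at least $0.99$, such that $\|\rho\|_2\lesssim\sqrt\eps$ and $\|w\|_2\lesssim\sqrt a$.
Moreover, with $\tilde g(x)=Lx+\rho(x)$ and $\tilde\Delta(x,y)=\ip{\tilde g(x)}{\tilde g(y)}-\ip{x+w(x)}y$,
\begin{equation}\label{eq:excess}
\big\|1_\A(x)\,(|\tilde\Delta(x,y)|-\eps)_+\big\|_2\lesssim\alpha\delta^{0.19}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\lambda=\sqrt\eps\,\delta^{-0.01}$, $\kappa=1/k+\lambda^2$ and $s=\alpha\delta^{-0.3}$.
By \eqref{eq:param}, $1/k\le\alpha/\sqrt\delta$, and
\begin{equation}\label{eq:sizes}
\lambda\sqrt\kappa\lesssim\alpha\delta^{-0.26},\qquad
\delta n\kappa^2\le2\delta n/k^2+2\delta^{0.96}p\le4a .
\end{equation}

\emph{(i) The linear part.}
Since $x+y-z-z'=0$, the number $\|Dg\|^2$ is a signed sum of $16$ values of $\Delta$.
Thus
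\[
\|\clip_\lambda(Dg)\|_{100}\le4\sqrt\eps+(44\delta)^{0.01}\lambda\lesssim\sqrt\eps=\delta^{0.01}\lambda .
\]
Lemma \ref{lem:linear} gives a matrix $L^0$ such that $\rho(x)=\clip_\lambda(g(x)-L^0x)$ has $\|\rho\|_{100}\lesssim\sqrt\eps$.
By Markov's inequality, $g(x)=L^0x+\rho(x)$ except with probability $O(\delta)$.

Call a support $S$ \emph{regular} if, given that $x$ has support $S$, with probability at least $0.99$ this identity holds at $x$ and $\hat x$ and also $|\Delta(x,\hat x)|\le\eps$.
Irregular supports have probability $O(\delta)$.
Fix a regular $S$ and let $\ell=\|L^0_S\|$.
By (F3), $|\ip{L^0x}{L^0\hat x}-\ip x{\hat x}|\ge(\ell^2-1)/(2k)$ with probability at least $1/16$.
By Chebyshev's inequality, each of $|\ip{L^0x}{\rho(\hat x)}|$ and $|\ip{\rho(x)}{L^0\hat x}|$ is at most $10\lambda\ell/\sqrt k$ with probability at least $0.99$.
Since $1/16>0.03$, these events occur together for some pair, so
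\[
(\ell^2-1)/(2k)\le\eps+\lambda^2+20\lambda\ell/\sqrt k .
\]
Hence $\ell^2\le C_2k\kappa$.
Obtain $L$ from $L^0$ by setting to zero every column of squared norm above $C_2k\kappa$.
This changes nothing on regular supports, so $\tilde g(x)=g(x)$ except with probability $O(\delta)$.

\emph{(ii) The nonlinear terms.}
For a unit vector $v$, the variables $\ip{Ly^j}v^2$ are independent and at most $C_2\kappa$.
Their sum is also at most $C_2\kappa$ when $y$ has a regular support.
Lemma \ref{lem:sums} and (F3) give $\|\ip{Ly}v\|_{100}\lesssim\sqrt\kappa$.
Since $\|\rho\|\le\lambda\le\sqrt\kappa$ pointwise,
\[
J(x,y)=\ip{\rho(x)}{Ly}+\ip{Lx}{\rho(y)}+\ip{\rho(x)}{\rho(y)}
\]
satisfies $\|J\|_{100}\lesssim\lambda\sqrt\kappa\lesssim\delta^{0.04}s$.
In particular $P\{|J|>s\}\lesssim\delta$.
Let $B=L^TL-I$.
Wherever $\tilde g=g$ at both points, we have $\Delta=\ip{Bx}y+J$. Therefore
\begin{equation}\label{eq:bilinear}
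P\{|\ip{Bx}y|>2s\}\lesssim\delta .
\end{equation}

\emph{(iii) The collisions.}
Let $S$ be the support of $x$, and put $\zeta_j=\|(By^j)_S\|^2/k$.
Given both supports, $\ip{Bx}y$ is a bilinear form in the signs with variance $\sum_j\zeta_j$.
Let $\eta(S)=P_y\{\sum_j\zeta_j>16s^2\}$.
By (F3) and \eqref{eq:bilinear}, $\E\eta(S)\lesssim\delta$.
Let $\A$ consist of the $x$ whose support is regular and has $\eta(S)\le1/10$.
Its probability is $1-O(\delta)$.

For $x\in\A$, let $W(S)=\{i:\|(B\mathbf e_i)_S\|>4sk\}$.
By Lemma \ref{lem:sums},
\[
|W(S)|/q=\sum_jP_y\{\zeta_j>16s^2\}\le2\eta(S).
\]
Put $w(x)=(Bx)_{W(S)}$ on $\A$, and $w=0$ elsewhere.
For regular $S$ and every $i$, we have $\|(B\mathbf e_i)_S\|\le C_2k\kappa+1\lesssim k\kappa$.
Averaging first over the signs of $x$ and using \eqref{eq:sizes},
\[
\E\|w\|^2=\E\Big[1_\A\sum_{i\in W(S)}\|(B\mathbf e_i)_S\|^2/k\Big]\lesssim\delta qk\kappa^2\le4a .
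\]

Finally, $\tilde\Delta=\ip{Bx-w(x)}y+J$.
For $x\in\A$ and given supports, the first term is a bilinear form in the signs with variance $\sum_j\zeta_j1_{\{\zeta_j\le16s^2\}}$.
So $\|1_\A\tilde\Delta\|_{100}\lesssim s$ by (F3) and Lemma \ref{lem:sums}.
Also $P_y\{\ip{w(x)}y\ne0\}\le2\eta(S)$, and hence $P\{x\in\A,\ |\tilde\Delta|>\eps\}\lesssim\delta$.
H\"older's inequality bounds the left side of \eqref{eq:excess} by $O(s\delta^{0.49})=O(\alpha\delta^{0.19})$.
\end{proof}

\subsection{Optimal Dimension Based on Sparsity}
For dense data, the kernel of a linear map already gives a lower bound \cite{KMN}.
A sparse vector, however, cannot simply be moved along a given subspace.
We instead reweight $\X$ so that the \emph{mean} of $y$ moves along it.

Let $\Pi$ be an orthogonal projection of $\R^n$.
Let $Q$ be the orthogonal projection that subtracts from each entry the average of its block. Put
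\[
u(x)=\sqrt{pq}\,\Pi x,\qquad\phi(x)=Q\big(|u(x)|-\E|u|\big).
\]
Then $\|u\|\le\sqrt{pq}$ and $\|\phi\|\le2\sqrt{pq}$ pointwise.
When $y^j=\sigma\mathbf e_i/\sqrt k$ with $\sigma=\pm1$, define
\[
h_j(x,y)=\sigma u_i(x)+\phi_i(x),\qquad\psi(x,y)=\prod_j(1+h_j(x,y)).
\]
The term $\sigma u_i$ moves the mean, and $\phi_i$ keeps the weights non-negative.
We also write
\[
t_j=\tfrac1q\ip{u(x)_{I_j}}{u(x')_{I_j}},\qquad t_j'=\tfrac1q\ip{\phi(x)_{I_j}}{\phi(x')_{I_j}}.
\]
Note that $\sum_j(|t_j|+|t'_j|)\le5p$.

\begin{lemma}\label{lem:coupling}
Let $p=\alpha^2n\le a\sqrt k$ with $a$ small enough.
For a suitable $C_3$, the set $\B=\{x:\|(\Pi x)_{I_j}\|\le C_3k^{-1/4}\text{ for all }j\}$ has probability at least $0.99$.
For $x\in\B$,
\[
\psi\ge0,\qquad\E_y\psi=1,\qquad\E_y[\psi y]=\alpha\Pi x,\qquad\E_y\psi^2\le e^{5p}.
\]
The function $H(x,x')=\E_y[\psi(x,y)\psi(x',y)]$ satisfies $\|1_\B(x)1_\B(x')H\|_2\lesssim1$.
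Moreover, both $Z=\sum_jt_j$ and $Z=\sum_jt'_j$ satisfy
\begin{equation}\label{eq:mgf}
\E e^{\beta Z}\le e^{C\beta^2p^2/k}\qquad(\beta\in\R).
\end{equation}
\end{lemma}
\begin{proof}
The function $\|(\Pi x)_{I_j}\|$ is convex and $1$-Lipschitz, with mean at most $\sqrt{q/n}=k^{-1/2}$.
By (F2), $P\{x\notin\B\}\le k\exp(-c(C_3-1)^2\sqrt k)$, which is at most $0.01$ for large $C_3$.

We have $\sigma u_i+|u_i|\ge0$ and $\E|u_i|\le\sqrt{p/k}\le\sqrt a$.
For $x\in\B$, the average of $|u|$ over a block is at most $C_3\sqrt p\,k^{-1/4}\le C_3\sqrt a$.
Hence $1+h_j\ge1-(1+C_3)\sqrt a\ge0$.
Direct computation gives
\[
\E_yh_j=0,\qquad\E_y[h_jy^j]=\frac{u_{I_j}}{q\sqrt k}=\alpha(\Pi x)_{I_j},\qquad H=\prod_j(1+t_j+t'_j).
\]
These imply the four properties of $\psi$.

Fix $x'$ and let $v=\phi(x')/\sqrt{pq}$. Then
\[
\sum_jt_j=p\ip x{\Pi x'},\qquad\sum_jt'_j=p\ip{|\Pi x|-\E|\Pi x|}{v}.
\]
The first sum is linear in $x$.
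For the second, write $v=v_+-v_-$ and note that $\ip{|\Pi x|}{v_\pm}$ is convex and $2$-Lipschitz.
So (F2) and the Cauchy--Schwarz inequality give \eqref{eq:mgf}.
On $\B\times\B$, each factor of $H$ is the mean of a non-negative function.
Thus $0\le H\le\exp(\sum_jt_j+\sum_jt'_j)$ there, and \eqref{eq:mgf} with $p^2\le k$ bounds its $L^2$ norm.
\end{proof}

When $q=1$, the usual Gaussian coupling can be used instead.

\begin{lemma}\label{lem:dense}
Let $q=1$, $M\le n/2$, $\alpha\le1/10$ and $p=\alpha^2n$.
Let $g:\X\to\R^M$ be odd with $\|g\|\le2$ pointwise.
Then some probability density $\chi$ on $\X\times\X$ has $\|\chi\|_2\le e^p$ and $\E[\chi\Delta]\le-\alpha/4$.
\end{lemma}
\begin{proof}
Write $x=\operatorname{sign}(X)/\sqrt n$ and $y=\operatorname{sign}(Y)/\sqrt n$ for standard Gaussian vectors $X,Y$.
Let $\Pi$ project onto the kernel of $\E[g(x)X^T]$, so $\operatorname{tr}\Pi\ge n/2$.
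Let $\chi$ be the density of $(x,y)$ when $X,Y$ are jointly Gaussian with $\E XY^T=\alpha\Pi$.
The Gaussian density ratio has second moment at most $(1-\alpha^2)^{-n}\le e^{2p}$, and taking signs can only lower it.
We have
\[
\E[\chi\ip xy]=\frac2{\pi n}\sum_i\arcsin(\alpha\Pi_{ii})\ge\alpha/\pi .
\]
Expand $g$ in Hermite polynomials of $X$, in an eigenbasis of $\Pi$.
A term of degree $d$ contributes $\alpha^d$ times its squared norm to $\E[\chi\ip{g(x)}{g(y)}]$ if it involves only the range of $\Pi$, and zero otherwise.
Even degrees vanish by oddness, and degree $1$ contributes nothing by the choice of $\Pi$.
So $\E[\chi\Delta]\le4\alpha^3-\alpha/\pi\le-\alpha/4$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,\eps_0,\delta_0>0$ such that, for all $1\le K\le N$, $0\le\eps\le\eps_0$ and $0<\delta\le\delta_0$, every $(\eps,\delta)$-embedding has
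\[
M\ge c\Lambda,\qquad\Lambda=\min\Big\{N,\ \frac{K^2}\delta,\ \frac{\log(1/\delta)}{\eps^2},\ \frac{\sqrt K}{\eps^2}\Big\},
\]
where the last two terms are infinite if $\eps=0$.
In particular, for $K\ge\log^2(1/\delta)$ the least possible dimension is
\[
\Theta\big(\min\{N,\ K^2/\delta,\ \eps^{-2}\log(1/\delta)\}\big).
\]
\end{theorem}
\begin{proof}
The upper bounds come from the identity, $\Phi R$ and a Gaussian matrix.
For the lower bound, we choose $a$, then $b$, then $\delta_0\le a$ sufficiently small, and put $\eps_0=b/10$.
Let $n_0=ab^2\Lambda/2$. We show that $M\ge n_0/4$, which is trivial if $n_0<1$. Otherwise set
\begin{equation}\label{eq:choice}
k=\min\{K,\lfloor n_0\rfloor\},\quad q=\lfloor n_0/k\rfloor,\quad n=kq,\quad\alpha=\max\{\eps/b,\sqrt{a/n}\}.
\end{equation}
Then $n_0/2\le n\le n_0\le N/2$ and $\alpha\le1/10$, and either $k=K$ or $q=1$.
In both cases $\delta n\le ak^2$.
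Also $p=\alpha^2n$ lies between $a$ and $a\min\{\log(1/\delta),\sqrt K\}$.
We increase $\eps$ to $b\alpha$, so that \eqref{eq:param} holds.
Take $g$ from Lemma \ref{lem:reduce}, and suppose that $M\le n/2$.

\emph{Case 1: $p\le a\sqrt k$.}
Apply Lemma \ref{lem:structure}, and then Lemma \ref{lem:coupling} with $\Pi$ the projection onto the kernel of $L$.
Let $\mathcal C=\A\cap\B$ and $\Gamma=\E[1_{\mathcal C}(x)\psi(x,y)\tilde\Delta(x,y)]$.
By \eqref{eq:excess} and the Cauchy--Schwarz inequality,
\[
|\Gamma|\le\eps+Ce^{5p/2}\alpha\delta^{0.19}\le\alpha(b+C\delta^{0.1}).
\]
On the other hand, $\E_y[\psi Ly]=\alpha L\Pi x=0$ for $x\in\mathcal C$.
With $m(y)=\E_x[1_{\mathcal C}(x)\psi(x,y)\tilde g(x)]$, this gives
\[
\Gamma=\E\ip{m(y)}{\rho(y)}-\alpha\,\E\big[1_{\mathcal C}(x)\big(\|\Pi x\|^2+\ip{w(x)}{\Pi x}\big)\big].
\]
Since $\E\|\Pi x\|^2\ge1/2$, the last expectation is at least $1/2-0.02-C\sqrt a\ge1/4$.
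For the first term, the bound on $H$ and \eqref{eq:excess} give
\begin{align*}
\|m\|_2^2&=\E\big[1_{\mathcal C}(x)1_{\mathcal C}(x')H(x,x')\ip{\tilde g(x)}{\tilde g(x')}\big]\\
&\lesssim\|1_\A\tilde\Delta\|_2+\|\ip{x+w(x)}{x'}\|_2\lesssim\alpha+n^{-1/2}\lesssim\alpha/\sqrt a .
\end{align*}
As $\|\rho\|_2\lesssim\sqrt{b\alpha}$, we obtain
\[
1/4\le b+C\delta^{0.1}+C\sqrt b\,a^{-1/4}.
\]
This is false for our choice of constants.

\emph{Case 2: $p>a\sqrt k$.}
Then $k<K$, so $q=1$ and $n=k$. Hence $\alpha^2=p/n>a^2/p\ge a/\log(1/\delta)$.
Replace $g$ by $\clip_2g$, which changes nothing at points with $|\Delta(x,x)|\le\eps$.
Now $|\Delta|\le5$ everywhere and $P\{|\Delta(x,y)|>\eps\}\le44\delta$.
Lemma \ref{lem:dense} gives
\[
\alpha/4\le\eps+5e^p\sqrt{44\delta}\le b\alpha+C\delta^{0.4}.
\]
For small $\delta_0$, this contradicts the lower bound on $\alpha$.

Therefore $M>n/2\ge n_0/4$.
\end{proof}

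The proof uses $f$ only on the $44$ random pairs of normalized binary vectors in Lemma \ref{lem:reduce}.
So the bound holds for every deterministic map that fails with probability at most $\delta$ on the uniform mixture of these pairs, however the map was trained.
In this minimax sense, and up to constants, binary signals are indeed the worst case, as suggested in \cite{HLP}.
The same formula holds for relative error $1\pm\eps$, since this implies additive error $4\eps$ and the three upper bounds achieve it.

For $\eps\le\sqrt\delta/K$, the theorem gives $\Theta(\min\{N,K^2/\delta\})$ with no condition on $K$.
In general, some condition is necessary.
For fixed $K$ and $\delta=\eps^3$, one can downsample to $O(\eps^{-3})$ coordinates and then apply DeVore's matrix of coherence $O(\eps)$ \cite{DeVore}.
This uses only $O(\eps^{-2})$ dimensions.

\section{Results for Binary Embedding}
Theorem \ref{thm:main} covers binary codes whose Hamming distance is proportional to the squared distance.
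The codes in \cite{Charikar,HLP} track the angle instead, and such maps are far from linear.
The coupling still applies when $\delta$ is polynomially small in $\eps$.

\begin{theorem}\label{thm:binary}
There are absolute constants $c,\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$, $0<\delta\le\eps^3$ and $K\ge\log^6(1/\delta)$.
Let $f:U_K\to\{\pm1\}^M$ be a random map.
Suppose that for all $x,y\in U_K$, with probability at least $1-\delta$, the normalized Hamming distance between $f(x)$ and $f(y)$ is within $\eps$ of $\frac1\pi\arccos\ip xy$.
Then $M\ge c\min\{N,\eps^{-2}\log(1/\delta)\}$.
\end{theorem}
\begin{proof}
Choose $a$, $b$ and $\eps_0\le a^2b$ small, in this order.
Use \eqref{eq:choice} with $n_0=\frac12ab^2\min\{N,\eps^{-2}\log(1/\delta)\}$.
The claim is trivial for bounded $n_0$, so we may assume $\alpha\le a^2$.
As before, $\eps\le b\alpha$ and $a\le p\le a\log(1/\delta)$. Suppose $M\le n/2$.

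On $\X$, put $g(x)=\sqrt{\pi/(8M)}\,(f(x)-f(-x))$ and $G(x,y)=\ip{g(x)}{g(y)}$.
Then $g$ is odd and $\|g\|^2\le\pi/2$ pointwise.
Fix an outcome of $f$ for which $|G-\arcsin\ip xy|\le\pi\eps$ except with probability $4\delta$.
We have $|\arcsin t-t|\le t^2$ and $|\Delta|\le3$. Hence $\|G\|_2\lesssim n^{-1/2}+\eps\lesssim\alpha/\sqrt a$.
Moreover, every $\chi\ge0$ with $\E\chi\le1$ and $\|\chi\|_2\le e^{5p/2}$ satisfies
\begin{equation}\label{eq:link}
\E[\chi|\Delta|]\le\pi\eps+6e^{5p/2}\sqrt\delta+\E[\chi\ip xy^2]\le10b\alpha+\E[\chi\ip xy^2].
\end{equation}

\emph{Case 1: $q=1$.}
Take $\chi$ from Lemma \ref{lem:dense}.
Since $\E e^{n\ip xy^2/4}\le\sqrt2$, the Cauchy--Schwarz inequality gives $\E[\chi e^{n\ip xy^2/8}]\le e^{p+1}$.
By Jensen's inequality, $\E[\chi\ip xy^2]\le8(p+1)/n\le16a\alpha$.
Then \eqref{eq:link} contradicts $\E[\chi\Delta]\le-\alpha/4$.

\emph{Case 2: $k=K$.}
Here $p\le ak^{1/6}$.
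Write $g(x)=Lx+\rho(x)$, where $\rho$ is the part of degree at least $2$.
Apply Lemma \ref{lem:coupling} with $\Pi$ the projection onto the kernel of $L$.
For $x\in\B$ with support $S$, the blocks of $y$ are independent under $\psi$, so
\[
\E_y[\psi\ip xy^2]\le\alpha^2+\sum_{i\in S}\frac{1+\phi_i}{qk^2}\le\alpha^2+\frac1n+\frac{2\alpha}k .
\]
Since $\E[1_\B\psi\ip xy]\ge0.49\alpha$, \eqref{eq:link} gives $\E[1_\B\psi G]\ge\alpha/4$.
Let $m$ be the part of degree at least $2$ of $y\mapsto\E_x[1_\B\psi\,g(x)]$.
As $L\Pi=0$, we have $\E[1_\B\psi G]=\E\ip m\rho\le2\|m\|_2$.
It therefore suffices to show $\|m\|_2^2\lesssim a\alpha^2$.

For $|\beta|\le1$, put $r_j=\beta t_j+t'_j$ and $F_\beta=\prod_j(1+r_j)-1-\sum_jr_j$. Then
\[
\|m\|_2^2=\E[1_{\B\times\B}\,G(x,x')F_1]=\tfrac12\E[1_{\B\times\B}\,G(x,x')(F_1-F_{-1})],
\]
because replacing $x'$ by $-x'$ negates $G$ and $t_j$ and preserves $\B$ and $t'_j$.

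Let $\gamma=pk^{-1/4}\le a$.
On $\B\times\B$ we have $|r_j|\lesssim p/\sqrt k$ and $\sum_j|r_j|\le5p$, so $\sum_jr_j^2\lesssim\gamma^2$.
By \eqref{eq:mgf}, both $|\sum_jt_j|$ and $|\sum_jt'_j|$ are at most $\gamma$, except with probability $4e^{-c\sqrt k}$.
When these bounds hold, $\prod_j(1+r_j)=1+O(\gamma)$.
Removing the $j$-th factor changes this product by $O(|r_j|)$. Hence
\[
\Big|\frac{dF_\beta}{d\beta}\Big|=\Big|\sum_jt_j\Big(\prod_{l\ne j}(1+r_l)-1\Big)\Big|
\lesssim\gamma\Big|\sum_jt_j\Big|+\gamma\Big(\sum_jt_j^2\Big)^{1/2}.
\]
From $\E xx^T=I/n$ we get $\E(\sum_jt_j)^2\le p^2/n$ and $\E t_j^2\le p^2q/n^2$.
So the right side has $L^2$ norm at most $2\gamma p/\sqrt n=2p^{3/2}k^{-1/4}\alpha\le2a^{3/2}\alpha$.

On the exceptional event we use $|F_\beta|\le e^{5p}$.
As $\sqrt k\ge\log^3(1/\delta)$, this event adds at most $\delta\le a^{3/2}\alpha$ to the $L^2$ norm of $F_1-F_{-1}$.
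Thus $\|m\|_2^2\lesssim\|G\|_2\,a^{3/2}\alpha\lesssim a\alpha^2$, a contradiction for small $a$.
\end{proof}

By Hoeffding's inequality, the random hyperplanes of \cite{Charikar} meet the hypothesis with $M=O(\eps^{-2}\log(1/\delta))$.
So Theorem \ref{thm:binary} is tight whenever $N\ge\eps^{-2}\log(1/\delta)$.

\section{Conclusions and Future Works}
We have determined, up to a constant factor, the optimal dimension for embedding $K$-sparse data by arbitrary maps when $K\ge\log^2(1/\delta)$.
In this range, the only gain that sparsity offers is the birthday bound, and random downsampling attains it.

Three questions remain.
First, we have not optimized the constants, and our $\delta_0$ is very small.
Second, for $K<\log^2(1/\delta)$ our upper and lower bounds can differ by a factor of up to $\log(1/\delta)/\sqrt K$.
Third, Theorem \ref{thm:binary} assumes $\delta\le\eps^3$, so it does not give the optimal length of angle-preserving codes for sparse data at constant $\delta$.

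\end{document}
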